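# Polynomial-Time Approximate Learning of Persistent Splicing Languages From Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Persistent splicing systems model the recombination of DNA and generate the strictly locally testable languages. On some systems of size $O(n)$, the classical learner for these languages either overgeneralizes heavily or makes $2^n$ errors, whatever window length it uses. We give a deterministic algorithm that is told only the alphabet, a bound $n$ on the size of the system, a length $m$, and a tolerance $\varepsilon$. On every positive presentation, it updates its conjecture in polynomial time and makes a number of errors polynomial in $n$, $m$, and $1/\varepsilon$. At every stage and every length up to $m$, at most an $\varepsilon$ fraction of the words it accepts lie outside the target. We then classify all sets of palindromic restriction enzymes with a common site length. If no two different sites leave compatible ends, the generated languages are learnable in this sense. Otherwise, learning them is as hard as learning finite automata, and so is intractable under known cryptographic assumptions. The pair *Bam*HI, *Bgl*II is already hard.

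**Index Terms**—Splicing systems, local languages, learning from positive data, restriction enzymes, forbidden words.

## 1 Introduction

In the grammatical inference of biological sequences, one usually has members of a family and no representative list of nonmembers. Gold [13] showed that positive data do not suffice to identify arbitrary regular languages. A learner therefore needs an assumption about how the sequences arose.

Yokomori and Kobayashi [22] took theirs from the chemistry of recombination. Head [15] had modeled the action of restriction enzymes and a ligase by *splicing systems*, and had proved that the *persistent* systems generate exactly the strictly locally testable languages. Assuming that a sequence family comes from such a system, they applied an algorithm, *LA*, that records the substrings of length $k$ in the data.

This leaves open whether the assumption makes learning efficient. *LA* processes each example quickly, but it may have to see exponentially many substrings even when the splicing system is small. Moreover, real enzymes do not always give persistent systems, and one would like to know what is lost when they do not.

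In this article, we show that persistence is enough for efficient approximate learning. Given a size bound $n$, a length $m$, and a tolerance $\varepsilon$, our algorithm reads positive examples in any order and rejects only polynomially many of them. It does not know the enzymes. At each length up to $m$, all but an $\varepsilon$ fraction of the words accepted by any of its conjectures belong to the target. It also converges to a persistent splicing system whose language includes the target and is larger by a factor of at most $1+\varepsilon$ at each of these lengths. Neither the size bound nor the tolerance can be removed.

We then show that two enzymes can destroy learnability. For palindromic enzymes with a common site length, acting on the four-letter DNA alphabet, we obtain a dichotomy. Either the algorithm above applies, or two different sites leave compatible ends and the problem is as hard as learning finite automata. In the second case, neither knowing the enzymes nor receiving negative examples removes the difficulty.

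Section 2 gives the definitions. Section 3 proves a quantitative form of Head's theorem and develops the algorithm. Section 4 treats fixed sets of enzymes, and Section 5 discusses earlier work and the limits of the results.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be an alphabet with at least two letters, $\lambda$ the empty string, and $lg(w)$ the length of $w$. Put $L^{(\ell)}=L\cap\Sigma^\ell$. DFA and NFA stand for deterministic and nondeterministic finite automaton.

For $w\in\Sigma^*$, let $\hat w={\vdash}w{\dashv}$, where the two end markers are new symbols. A *fragment* is a substring of some $\hat w$. We say that $w$ *contains* the fragment $y$ iff $y$ is a substring of $\hat w$. A word of length at most $m$ contains at most $(m+2)^2$ fragments, including $\lambda$.

For a set $F$ of fragments, $Av(F)$ is the set of words that contain no member of $F$. If $F$ is finite, a DFA for $Av(F)$ can be built in polynomial time [1].

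A nonempty fragment is *absent* from $L$ iff no word of $L$ contains it. Let $MA(L)$ be the set of absent fragments that have no absent proper substring. Since $\hat w$ is absent whenever $w\notin L$, we have
$$L=Av(MA(L)).$$

### 2.2 Splicing Systems

We follow [15], [22]. A splicing system $S=(\Sigma,I,B,C)$ has a finite set $I$ of initial words and two finite sets $B,C$ of *patterns* $(a,x,b)$, where $a,x,b\in\Sigma^*$. Such a pattern has *site* $axb$, *crossing* $x$, and *flanks* $a,b$. We call $R=(B,C)$ the *enzyme set*.

Two patterns, possibly equal, are *compatible* iff they have the same crossing and both lie in $B$ or both lie in $C$. Compatible patterns $(a,x,b)$ and $(c,x,d)$ splice the parents $uaxbv$ and $wcxdz$ into the product $uaxdz$. The language $L(S)$ is the closure of $I$ under splicing.

The system is *persistent* iff every such splice of words in $\Sigma^*$ has the following property. If a segment of $uax$ is the crossing of a site in the first parent, or a segment of $xdz$ is the crossing of a site in the second, then the same segment of the product includes the crossing of a site in the product. A system whose flanks are all empty is persistent.

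A string is *site-free* iff no site is a substring of it. The *size* of $S$ is $|\Sigma|$ plus the sum of $lg(w)+1$ over all initial words and the sites of all patterns.

### 2.3 Learning Criteria

A *positive presentation* of a nonempty language $L$ is an infinite sequence whose set of terms is $L$. A learner outputs a conjecture before each example, and makes an *error* when that conjecture rejects the example.

A language $H$ is *$(m,\varepsilon)$-precise* for $L$ iff
$$|H^{(\ell)}-L|\le\varepsilon\,|H^{(\ell)}|\qquad(0\le\ell\le m).$$
Throughout, $m\ge1$ and $0<\varepsilon<1$.

A class of splicing systems is *precisely learnable* iff there is a deterministic algorithm with the following properties. It is given $\Sigma,n,m,\varepsilon$ and any positive presentation of $L(S)$, for any $S$ in the class of size at most $n$.

1. Each conjecture is computed in time polynomial in $n$, $m$, $1/\varepsilon$, and the size of the data read.
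2. Each conjecture is $(m,\varepsilon)$-precise for $L(S)$.
3. The number of errors is bounded by a polynomial in $n$, $m$, and $1/\varepsilon$.

We also use polynomial-time *PAC learning*, in which labeled examples are drawn from an arbitrary distribution. The learner must reach error $\varepsilon$ with probability $1-\delta$, in time polynomial in $n$, the example length, $1/\varepsilon$, and $1/\delta$.

In both models, conjectures may use any representation with a polynomial-time membership test. Thus the hardness results do not depend on the choice of representation.

## 3 Learning Persistent Splicing Languages

### 3.1 Absent Fragments of a Splicing Language

We first show that a small persistent system has few minimal absent fragments. The first lemma rests on Head's observation that two words can always be spliced at a common site.

LEMMA 1. *Let $L=L(S)$ for any splicing system $S$. If $ege'\in MA(L)$, where $e,e'$ are single symbols, then $g$ is a site-free substring of a word of $L$.*

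PROOF. By minimality, some word of $L$ contains $eg$ and some word of $L$ contains $ge'$. Suppose that a site occurs in $g$. Splice these two words at that occurrence, using the same pattern in both. The product contains $ege'$, a contradiction. □

LEMMA 2. *Let $S$ be persistent. Every site-free substring of a word of $L(S)$ has the form $sft$, where $s$ is empty or a suffix of a site, $f$ is a substring of an initial word or of a site, and $t$ is empty or a prefix of a site.*

PROOF. Write $[i,j]$ for the segment of a word consisting of its letters $i+1,\dots,j$. Say that $[p,q]$ is *strictly inside* $[i,j]$ iff $i<p$ and $q<j$. By a crossing of a word we mean the segment occupied by the crossing in an occurrence of a site.

We claim that if $w\in L(S)$ has no crossing strictly inside $[i,j]$, then $[i,j]$ spells a substring of an initial word. We use induction on the derivation of $w$. The claim is clear for $w\in I$.

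Let $w=uaxdz$ be a product, with $x$ at $[p,q]$. By persistence, $[p,q]$ includes a crossing of $w$, so it is not strictly inside $[i,j]$. Hence $j\le q$ or $i\ge p$. In the first case, $[i,j]$ is a segment of $uax$, and so of the first parent. A crossing of that parent strictly inside $[i,j]$ would, by persistence, include a crossing of $w$. There is therefore none, and the induction hypothesis applies. The second case is symmetric. This proves the claim.

Now let $[i,j]$ be a site-free segment of $w\in L(S)$. If an occurrence of a site covers it, we are done. Otherwise, define

- $i'$ as the largest of $i$ and the right ends of site occurrences that start before $i$;
- $j'$ as the smallest of $j$ and the left ends of site occurrences that end after $j$.

Both numbers lie between $i$ and $j$. The segment $[i,i']$ is empty or spells a suffix of a site, and $[j',j]$ is empty or spells a prefix of a site.

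If $i'>j'$, then $[i,j']$ spells a substring of a site, and we take it as $f$. Suppose that $i'\le j'$. Every site occurrence starts before $i$ or ends after $j$, so it ends by $i'$ or starts no earlier than $j'$. Thus no crossing is strictly inside $[i',j']$, and the claim applies to this segment. □

### 3.2 A Splicing System Associated With a Finite Set

LEMMA 3. *From a finite set $F$ of fragments, one can construct in polynomial time a persistent system $S_F$ with $L(S_F)=Av(F)$.*

PROOF. Let $P$ consist of $\lambda$ and all strings over $\Sigma$ that are substrings of members of $F$. Put $W=P\Sigma-P$, $B=\{(\lambda,s,\lambda)\mid s\in W\}$, and $C=\varnothing$. The flanks are empty, so the system is persistent.

Consider the fragments
$${\vdash}p{\dashv},\qquad {\vdash}s,\qquad ss',\qquad sp{\dashv}\qquad(p\in P;\ s,s'\in W).$$
For each one that is contained in some word of $Av(F)$, put a shortest such word into $I$. These words can be found in polynomial time from the DFA for $Av(F)$.

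Suppose that $usv,u'sv'\in Av(F)$ with $s\in W$. An occurrence of a member of $F$ in ${\vdash}usv'{\dashv}$ can lie neither in ${\vdash}us$ nor in $sv'{\dashv}$. It would therefore cover $s$, contrary to $s\notin P$. Hence $L(S_F)\subseteq Av(F)$.

Conversely, let $w\in Av(F)$. By repeatedly removing the shortest prefix outside $P$, write $w=s_1\cdots s_tp$ with $s_i\in W$ and $p\in P$. If $t=0$, then $w\in I$. Otherwise, start from an initial word beginning with $s_1$. Given a word beginning with $s_1\cdots s_i$, splice it at $s_i$ with an initial word containing $s_is_{i+1}$. A final splice with an initial word ending in $s_tp$ yields $w$. □

Thus we have a quantitative form of Head's theorem.

THEOREM 4. *If $S$ is persistent and has size at most $n$, then $MA(L(S))$ has at most $(|\Sigma|+2)^2n^4$ members, each of length at most $3n+2$. Conversely, $Av(F)$ has a persistent system of size polynomial in $|\Sigma|$ and the total length of $F$.*

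PROOF. In Lemma 2 there are at most $n$, $n^2$, and $n$ choices for $s$, $f$, and $t$, each of length at most $n$. By Lemma 1, at most $(|\Sigma|+1)^2n^4$ minimal absent fragments have length two or more. At most $|\Sigma|+2$ have length one. The converse is Lemma 3. □

### 3.3 Learning Algorithm

We now present the algorithm *PA*. All it uses about the target $L$ is a bound $r\ge1$ with $|MA(L)|\le r$. Put
$$\mu=(m+2)^2,\qquad K=r+\lceil 4r\mu/\varepsilon\rceil .$$
Let $T$ be the set of examples read so far. A fragment is *unseen* iff it is absent from $T$. Members of $MA(L)$ remain unseen forever.

The idea is to admit words on credit. *PA* lists the words it admits, and forbids an unseen fragment once many listed words contain it. A list can then hold only a few nonmembers of $L$. While the list is short, few fragments can be forbidden, so few errors can occur. When the list becomes long, it proves that $L$ is large, and more credit can be allowed.

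For each length $\ell\le m$, *PA* keeps a threshold $\tau_\ell$ and a list $\Lambda_\ell$ of words of length $\ell$, with repetitions allowed. Let $c_\ell(y)$ be the number of entries that contain $y$. A fragment $y$ is *$\ell$-saturated* iff it is unseen and $c_\ell(y)\ge\tau_\ell$. Let $F_\ell$ be the set of $\ell$-saturated fragments with no $\ell$-saturated proper substring. A word of length $\ell$ is *blocked* iff it contains a member of $F_\ell$. These notions always refer to the current values of $T$, $\tau_\ell$, and $\Lambda_\ell$.

The output is defined by
$$F=\bigcup_{\ell\le m}F_\ell\ \cup\ \{\hat w\mid w\notin T\text{ and }w\text{ is on a list }\Lambda_\ell\text{ with }\tau_\ell=1\},$$
$$H=Av(F)\ \cup\ \{w\mid w\text{ has ever been on }\Lambda_\ell\text{, for some }\ell\text{ that now has }\tau_\ell\ge2\}.$$

The algorithm is given in Fig. 1. The lists may be exponentially long, and Section 3.4 explains how they are stored.

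```
Input:  r, m, ε, and a positive presentation of L
Output: a sequence of pairs (splicing system, NFA)

Procedure
  T := ∅;
  for each ℓ ≤ m: τ_ℓ := 1; Λ_ℓ := empty list; Scan(ℓ, λ);
  repeat (forever)
    output S_F and an NFA for H;
    read the next example w;
    for each ℓ ≤ m: Y_ℓ := {y ∈ F_ℓ | w contains y};
    add w to T;
    for each ℓ ≤ m and each y ∈ Y_ℓ: Scan(ℓ, y).

Scan(ℓ, y)
  repeat
    Z := the unblocked words of length ℓ that contain y and
         lexicographically follow all words appended in this call;
    if Z = ∅, then return;
    append the first min(τ_ℓ, |Z|) words of Z to Λ_ℓ;
    if |Λ_ℓ| ≥ 2Kτ_ℓ, then
      double τ_ℓ and empty Λ_ℓ;
      replace this call and all pending calls for ℓ by Scan(ℓ, λ).
```

Fig. 1. Learning algorithm *PA*.

A *phase* of $\ell$ is a maximal period during which $\tau_\ell$ is constant. The words appended in one step form a *batch*.

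LEMMA 5. *For each $\ell\le m$, the following hold.*

1. *At all times, $c_\ell(y)<2\tau_\ell$ for every unseen $y$.*
2. *At all times, each word occurs at most $\mu$ times on $\Lambda_\ell$.*
3. *There are at most $1+\ell\log_2|\Sigma|$ phases.*
4. *At each output, every unblocked word of length $\ell$ is on $\Lambda_\ell$.*

PROOF. 1) An unseen fragment has always been unseen. Its count can therefore have grown only when it was below $\tau_\ell$, and a batch has at most $\tau_\ell$ words.

2) A phase has one call Scan$(\ell,\lambda)$. A call Scan$(\ell,y)$ with $y\ne\lambda$ is made only when $y$ ceases to be unseen, which happens at most once. Each call appends a word at most once, and only if the word contains $y$. A word of length $\ell$ contains at most $\mu$ fragments.

3) By 2), a phase can end only if $2K\tau_\ell\le\mu|\Sigma|^\ell$. Since $K\ge\mu$, the threshold never exceeds $|\Sigma|^\ell$. In particular, every update terminates.

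4) While $T$ and the phase are unchanged, counts only grow, so blocked words stay blocked. Hence, when Scan$(\ell,y)$ returns, every word of length $\ell$ that contains $y$ is listed or blocked. Taking $y=\lambda$ proves the statement for the first output of a phase.

Consider a later output in the same phase, and a word $v$ that is now unblocked. If $v$ was unblocked at the preceding output, it is already listed. Otherwise, it contains some $y$ that was then in $F_\ell$. We still have $c_\ell(y)\ge\tau_\ell$, so $y$ is no longer unseen. Thus $y\in Y_\ell$, the call Scan$(\ell,y)$ was completed, and $v$ is listed. □

LEMMA 6. *At each output, $T\subseteq Av(F)\subseteq H$, and for every $\ell\le m$,*
$$|H^{(\ell)}-L|\le\varepsilon\,|H^{(\ell)}\cap L|.$$

PROOF. Every member of $F$ is unseen, which gives $T\subseteq Av(F)$. By Lemma 5(4), every word of $Av(F)^{(\ell)}$ is on $\Lambda_\ell$. If $\tau_\ell=1$, the definition of $F$ then gives $H^{(\ell)}\subseteq T\subseteq L$.

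Suppose that $\tau_\ell=\tau\ge2$. Then $H^{(\ell)}$ is the set of all words ever listed for $\ell$. Each nonmember of $L$ contains one of the at most $r$ members of $MA(L)$, and these are unseen. By Lemma 5(1), a phase with threshold $\tau'$ lists at most $2r\tau'$ nonmembers, counted with repetition. Summing over the phases gives
$$|H^{(\ell)}-L|\le 2r(1+2+\dots+\tau)<4r\tau. \tag{1}$$

The preceding phase had threshold $\tau/2$. It ended with at least $K\tau$ entries, of which at most $r\tau$ were nonmembers. By Lemma 5(2),
$$|H^{(\ell)}\cap L|\ge (K-r)\tau/\mu\ge 4r\tau/\varepsilon. \tag{2}$$
The result follows from (1) and (2). □

LEMMA 7. *The output changes only when the example lies outside $Av(F)$. This happens at most*
$$E=2K(m+1)\bigl(1+\mu(1+m\log_2|\Sigma|)\bigr)=O(rm^6\log|\Sigma|/\varepsilon)$$
*times.*

PROOF. An example in $Av(F)$ contains no saturated fragment, and it is not an unread word on a list with threshold 1. It causes no call of Scan and leaves $F$ and $H$ unchanged.

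An example outside $Av(F)$ is of one of two kinds. It may be an unread word on a list with threshold 1. Such a list is never emptied during its phase and has at most $2K$ entries, so this happens at most $2K$ times for each $\ell$.

Otherwise, some $Y_\ell$ is nonempty. A fragment enters $Y_\ell$ at most once, because it is not unseen afterward. Fix a phase of $\ell$, and consider any moment at which $Y_\ell$ is computed. All fragments placed in $Y_\ell$ so far in this phase have count at least $\tau_\ell$, whereas
$$\sum_y c_\ell(y)\le\mu|\Lambda_\ell|<2\mu K\tau_\ell .$$
Hence fewer than $2\mu K$ fragments enter $Y_\ell$ during the phase. Now apply Lemma 5(3) and sum over $\ell$. □

Note that the examples may be longer than $m$. Their lengths do not affect $E$.

### 3.4 Time Analysis of *PA*

LEMMA 8. *Each output can be computed in time polynomial in $|\Sigma|$, $r$, $m$, $1/\varepsilon$, and the size of the data read.*

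PROOF. By the proof of Lemma 7, a phase has at most $1+2\mu K$ calls. Each call has at most one batch with fewer than $\tau_\ell$ words, and the phase has at most $2K$ full batches. The total number of batches is therefore polynomial. We store each batch as a DFA.

Given these automata, $|\Lambda_\ell|$ and any count $c_\ell(y)$ are obtained by counting paths. For $c_\ell(y)$, we first take the product of each batch with a DFA for the words containing $y$. All the numbers involved have polynomially many bits.

A substring of $y$ has count at least $c_\ell(y)$. Hence no proper substring of a member of $F_\ell$ is unseen. Every member of $F_\ell$ is thus a single symbol or a fragment of an example followed by one symbol. We compute $F_\ell$ by testing these polynomially many candidates.

The set $Z$ is the intersection of $\Sigma^\ell$, $Av(F_\ell)$, the words containing $y$, and a lexicographic interval. It has a DFA of polynomial size, whose construction uses the strings in $F_\ell$ but not the earlier automata. By counting paths we find, letter by letter, the word of $Z$ with any given rank. Cutting the interval at the last word of the batch gives the DFA for the batch.

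Finally, a list with threshold 1 can be written out explicitly. Thus $F$ is computable in polynomial time, $H$ is a union of polynomially many DFA languages, and Lemma 3 supplies $S_F$. □

THEOREM 9. *Let $|MA(L)|\le r$. On every positive presentation of $L$, the algorithm PA updates in polynomial time, makes at most $E$ errors, and changes its output at most $E$ times. Every conjecture $H$ is $(m,\varepsilon)$-precise for $L$. The final persistent system $S_F$ satisfies*
$$L\subseteq L(S_F)\qquad\text{and}\qquad |L(S_F)^{(\ell)}|\le(1+\varepsilon)|L^{(\ell)}|\quad(\ell\le m).$$
*In particular, the class of all persistent splicing systems is precisely learnable.*

PROOF. The assertions about time, errors, changes, and precision are Lemmas 6–8. Every word of $L$ is eventually read, and from then on it belongs to $Av(F)$. So the final system generates all of $L$. The bound on its number of words follows from $Av(F)\subseteq H$ and Lemma 6. For a persistent system of size at most $n$, Theorem 4 lets us take $r=(|\Sigma|+2)^2n^4$. □

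*Note:* Suppose that the examples are drawn independently from any distribution on $L$. Stop when $Av(F)$ has accepted $\lceil\varepsilon^{-1}\ln((E+1)/\delta)\rceil$ consecutive examples. By a union bound over the at most $E+1$ outputs, with probability at least $1-\delta$ the result misses a set of probability at most $\varepsilon$. If the distribution is uniform on $L^{(m)}$, then $L(S_F)$ and $L$ differ on at most $2\varepsilon|L^{(m)}|$ words of length $m$.

With labeled examples, Theorem 4 can be combined with Blum's method for infinite attribute spaces [5].

THEOREM 10. *A language $L$ with $|MA(L)|\le r$ can be learned online from labeled examples of length at most $m$, with polynomial update time and at most $r(1+\mu)$ wrong predictions. Hence persistent splicing systems are PAC learnable in polynomial time.*

PROOF. Predict with $Av(F)$, starting from $F=\varnothing$. When a negative example is accepted, add its nonempty fragments to $F$. When a positive example is rejected, remove its fragments.

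Each step of the first kind adds a new member of $MA(L)$, which is never removed. There are thus at most $r$ such steps, and at most $r\mu$ steps of the second kind. The standard conversion [4] gives a PAC learner. □

### 3.5 Comparison With *LA*

Recall that *LA* accepts a word iff its prefix, suffix, and interior substrings of length $k$ have all been observed in those roles.

EXAMPLE 1. Let $U=\{ae^nb,\ ce^nd\}$ and $L=U\{0,1\}^*$. This language has a persistent system of size $O(n)$. Its patterns are $(\lambda,0,\lambda)$ and $(\lambda,1,\lambda)$, and its initial words are the members of $U$ followed by at most two bits.

Suppose that $k\le n+1$. Once *LA* has read both words of $U$, its accepted words of length greater than $k$ are closed under exchanging an initial $a$ with $c$. This exchange takes members of $L$ out of $L$. So, at each such length, at least half of the accepted words are wrong.

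Suppose that $k\ge n+2$. Then *LA* errs whenever a suffix of length $k$ is new, and so makes at least $2^{n+2}$ errors.

*Note:* Both concessions in Theorem 9 are necessary. Let the target be $\Sigma^*$.

First, for each $w\in\Sigma^m$, the language $\Sigma^*-\{w\}=Av(\{\hat w\})$ has a persistent system of size polynomial in $m$. Given such a size bound, a learner with $\varepsilon=0$ must reject every unread word of length $m$. It makes $|\Sigma|^m$ errors.

Second, a learner without a size bound must allow for the finite target $T$. It can accept at most $|T|/(1-\varepsilon)$ words of length $m$. By presenting rejected words of this length, we force at least $(1-\varepsilon)|\Sigma|^m$ errors.

## 4 Application to Restriction Enzymes

We now fix an enzyme set $R$, known to the learner. Let $\mathcal S(R)$ be the class of systems with this enzyme set and an arbitrary finite initial set.

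A *scar* of $R$ is a site-free string $axd$ formed from compatible patterns $(a,x,b)$ and $(c,x,d)$. A scar made by splicing looks exactly like a copy of the same string inside an initial word. We use this to hide the states of an automaton in the positions of the true junctions.

We rely on two published hardness results. Both allow arbitrary efficiently evaluable hypotheses.

- **Kearns and Valiant [17].** A polynomial-time PAC learner for DFAs would give a probabilistic polynomial-time algorithm for inverting RSA.
- **Daniely and Vardi [9].** DFAs are not learnable in polynomial time under the uniform distribution on $\{0,1\}^\ell$, assuming local pseudorandom generators of every polynomial stretch. The assumption is that, for every constant $s>1$, some fixed predicate applied to $N^s$ public random tuples of $N$ secret random bits produces a pseudorandom string.

### 4.1 Encoding an Automaton in a Finite Set

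Let $M$ be an NFA over $\{0,1\}$ with states $1,\dots,q$. Put $\Gamma=\{0,1,\triangleright,\triangleleft,\bullet\}$ and $Q=(q+1)^2$, and define
$$\kappa(e_1\cdots e_\ell)=\triangleright\,\bullet^Q e_1\bullet^Q\cdots e_\ell\bullet^Q\,\triangleleft .$$
For $\pi\in\{1,q+1\}$, let $X_\pi$ consist of

- $\triangleright\,\bullet^{\pi i}$ for each initial state $i$;
- $\bullet^{Q-\pi i}\,e\,\bullet^{\pi j}$ for each transition from $i$ to $j$ on $e$;
- $\bullet^{Q-\pi i}\,\triangleleft$ for each final state $i$.

Recording a state as an offset is a familiar device in morphic representations of regular languages (see [8]). We use two scales so that their intersection eliminates all unintended concatenations.

LEMMA 11.

1. *For either $\pi$, $\kappa(w)\in X_\pi^*$ iff $M$ accepts $w$.*
2. *$X_1^*\cap X_{q+1}^*=\kappa(L(M))^*$.*

PROOF. Each member of $X_\pi$ has exactly one letter other than $\bullet$. A *gap* of a word is the possibly empty run of $\bullet$ between consecutive such letters, or before the first, or after the last. Call a gap *left-open* iff it follows $\triangleright$, 0, or 1, and *right-open* iff it precedes 0, 1, or $\triangleleft$.

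In a factorization over $X_\pi$, a gap that is open on both sides has length $Q+\pi(j-i)$. Here $j$ is the state entered on its left and $i$ is the state left on its right. The length is $Q$ iff $i=j$. This proves 1), and the inclusion from right to left in 2).

Now take a word with factorizations at both scales. The length of a gap open on both sides differs from $Q$ by less than $q$, and also by a multiple of $q+1$. So it equals $Q$.

A gap that is only left-open would have length $\pi j$. This is at most $q$ at one scale and at least $q+1$ at the other, which is impossible. The same argument excludes a gap that is only right-open. All remaining gaps are empty. The word is therefore a concatenation of encodings of accepting runs. □

### 4.2 Palindromic Enzymes

Let $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, with $\mathtt A$ complementary to $\mathtt T$ and $\mathtt C$ to $\mathtt G$. A *palindrome* is a nonempty string equal to its reverse complement. A pattern is *palindromic* iff its site is a palindrome and its flanks have equal length.

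LEMMA 12. *Let $R$ consist of palindromic patterns whose sites all have length $2t$. Suppose that $(a,x,b)$ and $(c,x,d)$ are compatible and have different sites. There is an injective morphism $h:\Gamma^*\to\Sigma^*$, with all letter images of equal length, that has the following property. Put $\langle y\rangle=c\,h(y)\,xb$. For every finite $X\subseteq\Gamma^+$, the system $S\in\mathcal S(R)$ with initial set $\langle X\rangle$ satisfies*
$$\langle X^+\rangle\subseteq L(S)\subseteq\langle X^*\rangle .$$

PROOF. The strings $b$ and $d$ are the reverse complements of $a$ and $c$, and $a\ne c$. Hence neither $axd$ nor $cxb$ is a palindrome. Call a segment of length $2t$ a *window*.

We build a string $u$ of length $2t-1$ by prepending letters, one at a time, to both $axb$ and $axd$. In each of the two strings, the new letter must not be complementary to the last letter of the window that it starts. This excludes at most two letters.

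The two strings agree in their first $t$ letters. So from step $t$ onward only one letter is excluded, and we choose $\mathtt A$ or $\mathtt C$. Thus $u$ begins with $t$ letters from $\{\mathtt A,\mathtt C\}$, and no window of $uaxb$ or $uaxd$ that starts in $u$ is a palindrome.

Symmetrically, choose $v$ of length $2t-1$, ending with $t$ letters from $\{\mathtt A,\mathtt C\}$, so that no window of $axdv$ or $cxdv$ that ends in $v$ is a palindrome. Take distinct strings $D_e\in\{\mathtt A,\mathtt C\}^3$ for $e\in\Gamma$, and put
$$h(e)=xd\,v\,D_e\,u\,a .$$

Let $y\ne\lambda$, and consider a window of $\langle y\rangle$. If it meets one of the strings $D_e$, its two central letters lie in $\{\mathtt A,\mathtt C\}$. They are not complementary, so the window is not a palindrome. Any other window lies in the initial $cxdv$, in an internal $uaxdv$, or in the final $uaxb$. It follows that $\langle y\rangle$ has exactly two site occurrences, its prefix $cxd$ and its suffix $axb$. The word $\langle\lambda\rangle=cxb$ has none.

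Every crossing is centered in its site. So every splice joins the part of one parent before the center of a site to the part of the other after the center of a site. From $\langle y\rangle$ and $\langle y'\rangle$, the only possible products are therefore
$$\langle yy'\rangle,\quad\langle y\rangle,\quad\langle y'\rangle,\quad\langle\lambda\rangle .$$
For nonempty $y,y'$, the two given patterns do produce the first of these. Both inclusions follow by induction. □

THEOREM 13. *Let $R$ be a set of palindromic patterns over the DNA alphabet, with a common site length.*

1. *If no two compatible patterns have different sites, then $\mathcal S(R)$ is precisely learnable and is PAC learnable in polynomial time.*
2. *Otherwise, a polynomial-time PAC learner for $\mathcal S(R)$ yields one for all NFAs over $\{0,1\}$, and hence inverts RSA. Further, a precise learner for $\mathcal S(R)$ yields a polynomial-time learner for DFAs under the uniform distribution, contrary to the assumption of [9].*

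PROOF. 1) Every splice joins two occurrences of the same site at their centers. Replacing each pattern $(a,x,b)$ by $(\lambda,axb,\lambda)$ thus gives a persistent system with the same language and no greater size. Apply Theorems 9 and 10.

2) Given an NFA $M$ with $q$ states, let $L_\pi$ be the language generated from $\langle X_\pi\rangle$. Both systems have size at most some $n$ that is polynomial in $q$ and computable from $q$. Put $enc(w)=\langle\kappa(w)\rangle$. This map depends on $M$ only through $q$. By Lemmas 11 and 12,
$$w\in L(M)\iff enc(w)\in L_1 .$$
Translating labeled examples by $enc$ proves the first assertion.

For the second, let $W$ be the set of words of length $\ell$ accepted by an unknown DFA with at most $q_0$ states. Take for $M$ an automaton with $q=(\ell+1)q_0$ states that accepts exactly $W$. All words of $enc(\{0,1\}^\ell)$ have the same length $m$. Lemmas 11(2) and 12 give
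$$(L_1\cap L_{q+1})^{(m)}=enc(W). \tag{3}$$

Run the precise learner with parameters $n$, $m$, and $\varepsilon\le1/4$, feeding it only words of $enc(W)$. Any finite sequence of these begins a positive presentation of $L_1$, and also one of $L_{q+1}$. Each conjecture $H$ must therefore be precise for both languages. By (3),
$$|H^{(m)}-enc(W)|\le2\varepsilon|H^{(m)}|.$$
It follows that $|H^{(m)}|\le2|W|$, so the left side is at most $4\varepsilon2^\ell$. The hypothesis "$enc(w)\in H$" thus has false positive probability at most $4\varepsilon$ under the uniform distribution.

Let $E'$ be the learner's error bound. Test each conjecture on $\lceil\varepsilon^{-1}\ln((E'+1)/\delta)\rceil$ fresh labeled examples. If it rejects the encoding of a positive example, feed that encoding to the learner. Otherwise, stop. There are at most $E'+1$ rounds. With probability at least $1-\delta$, the final hypothesis has false negative probability at most $\varepsilon$, and hence total error at most $5\varepsilon$. □

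EXAMPLE 2. The enzymes *Eco*RI, *Hin*dIII, and *Bam*HI have the patterns
$$(\mathtt G,\mathtt{AATT},\mathtt C),\qquad(\mathtt A,\mathtt{AGCT},\mathtt T),\qquad(\mathtt G,\mathtt{GATC},\mathtt C).$$
Together they fall under case 1). The enzyme *Bgl*II has the pattern $(\mathtt A,\mathtt{GATC},\mathtt T)$, which is compatible with that of *Bam*HI. These two fall under case 2). Their scar $\mathtt{GGATCT}$ is the one used to join parts in BglBrick assembly [2].

### 4.3 Other Enzyme Sets

If two extra letters are available, every scar causes hardness.

THEOREM 14. *Let $R$ be any enzyme set over an alphabet $\Sigma$.*

1. *If $R$ has a scar and two letters of $\Sigma$ occur in no site, then a polynomial-time PAC learner for $\mathcal S(R)$ yields one for all NFAs over $\{0,1\}$.*
2. *If $R$ has no scar and all its flanks have length at most one, then $\mathcal S(R)$ is precisely learnable and is PAC learnable in polynomial time.*

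PROOF. 1) Call the two letters *spare*, and let the scar $axd$ come from $(a,x,b)$ and $(c,x,d)$. Choose distinct strings $D_e$, each of three spare letters, for $e\in\Gamma$. Put $h(e)=xdD_ea$ and $\langle y\rangle=c\,h(y)\,xb$. Splicing final sites with initial sites shows that the language generated from $\langle X\rangle$ includes $\langle X^+\rangle$.

The *core* of an initial word is the segment from its first spare letter through its last. Consecutive spare letters in a core are separated by $\lambda$ or by the scar. Hence no site occurrence can overlap a core. By induction, every generated word consists of intact cores and strings without spare letters.

Deleting all other letters now shows that if $\langle y\rangle$ is generated, then $y\in X^*$. The first reduction of Theorem 13 therefore applies.

2) Consider a segment of a product $uaxdz$ that lies in neither $uax$ nor $xdz$. It extends beyond $x$ on both sides, so it covers $axd$, in which a site occurs. By induction, every site-free substring of a generated word is a substring of an initial word. Lemma 1 gives $|MA(L(S))|\le(|\Sigma|+2)^2n^2$. Apply Theorems 9 and 10. □

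## 5 Discussion

### 5.1 Related Works

García and Vidal [12] and Yokomori and Kobayashi [22] identify strictly $k$-testable languages from positive data, and Angluin [3] does so for $k$-reversible languages. These learners never accept a nonmember of a target in their class. The note in Section 3.5 shows that any learner with this property makes exponentially many errors on persistent systems. The general limits of learning without false positives go back to Natarajan [19]; see also [14]. Kobayashi and Yokomori [18] study convergence to the least superset of the target within a given class. Our criterion instead bounds the excess at every stage, together with the number of errors.

Takada and Siromoney [21] approach the inference of splicing systems through the inference of automata. Our bounds are in terms of the size of the splicing system itself. The qualitative equivalence behind Theorem 4 is Head's [15], and minimal absent strings and their automata are studied by Crochemore, Mignosi, and Restivo [7]. Given Theorem 4, Theorem 10 is an application of Blum's idea [5].

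Two lines of work are close to Theorem 9. Ron, Singer, and Tishby [20] avoid a fixed window by learning Markov sources of variable memory, assuming that the data come from such a source. De, Diakonikolas, and Servedio [10] learn certain Boolean functions from uniformly random satisfying assignments. They too measure error relative to the number of positive instances, and they construct small supersets of the target. Theorem 9 needs no distribution and holds throughout an adversarial presentation. Learning with precision and recall guarantees from positive feedback is studied in a different model in [6], and computational questions about generation from random examples in [16].

The regularity of all splicing languages is due to Culik and Harju [11]. Theorem 13 shows that two fixed enzymes already give them the full learning difficulty of finite automata. To our knowledge, neither this fact nor a guarantee like Theorem 9 was previously known for splicing systems.

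### 5.2 Concluding Remarks

The working assumption of [22] gives more than strict local testability. A small persistent system has few minimal absent fragments, and this makes its language approximately learnable from positive data in polynomial time.

The size of the system cannot be replaced by the size of the minimum DFA, under the assumption of [9]. Every finite set $W\subseteq\{0,1\}^\ell$ is strictly locally testable. So the testing procedure in the proof of Theorem 13, applied directly to $W$, would learn DFAs under the uniform distribution.

Several limits remain. The precision guarantee covers lengths up to the chosen $m$. It holds for the NFA conjecture, while the excess of the splicing system is bounded relative to the size of the target. The polynomials are large, and we have not tested *PA* on biological data. Finally, our classification covers palindromic enzymes with a common site length. For PAC learning with two spare letters, it also covers enzymes with flanks of length at most one. We have not classified arbitrary enzyme sets.
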